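# Robust Decision Stumps Are Bayes Optimal for Conditionally Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_\infty$-robustness of an ensemble of decision stumps can be certified exactly, but one may suspect that so simple a model gives up robust accuracy. We show that it gives up none if the features are independent given the label: stump ensembles then approach the smallest robust error of *any* classifier. Moreover, this optimum can be learned without any assumption on the marginals. From $n$ examples in $[0,1]^d$ we construct in $O(dn\log n)$ time an ensemble whose expected excess robust error at radius $\epsilon$ is $O(\sqrt{d\log(2d)/(\epsilon n)})$. This rate is minimax optimal in all three parameters, including the logarithm. Finally, boxes are the only symmetric convex attack models for which stumps are always optimal, and an arbitrarily weak Markov dependence between the features can defeat tree ensembles of every fixed depth.

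## 1 Introduction

Provable robustness is usually obtained by restricting the model. Andriushchenko and Hein [1] observed that a stump ensemble and the $l_\infty$-ball both decompose over the coordinates, so that the exact robust loss of $T$ stumps takes only $O(T\log T)$ time per input. Later work treated other norms [23] and other verifiable ensembles [7]. These results tell us how robust a given ensemble is. They leave open *when an ensemble of stumps is as robust as a classifier can be*. Without an attacker there is a classical answer. Boosted stumps fit an additive model of the log-odds [13], and the log-odds are additive in the naive Bayes model. An attacker, however, sees the whole input and can make the features dependent.

The smallest possible robust error is the value of a transport problem [3, 21]. For Gaussian classes with a common covariance, the optimal classifier and its learning rate are known [3, 9, 12]. For finitely supported distributions, the optimum can be computed on the graph of conflicting inputs [4], but for a product distribution this graph has exponentially many vertices. We are not aware of earlier matching bounds on the sample complexity for naive Bayes distributions with arbitrary marginals.

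The closest ideas come from two other areas. Huber and Strassen [17] showed that many robust testing problems have a least favorable pair of distributions, which remains least favorable for independent observations. Pydi and Jog [21] connected their framework to adversarial examples. Our optimality argument is a constructive instance of this principle. In auction theory, Guo et al. [15, 16] analyze the product of the empirical marginals by stochastic domination, and we borrow this idea. Their bounds concern finite supports or monotone problems, and ours is neither. The general theory of Holzman, Moran and Shlimovich [14] does cover our events, and gives a sample size quadratic in $d$.

**Contributions** We show that for conditionally independent features an optimal robust classifier is obtained by computing one taut string per feature (Theorem 1). Our main result is that
$$\Theta\Big(\frac{d\log(2d)}{\epsilon\,\eta^2}\Big)$$
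examples are necessary and sufficient to reach a small expected excess robust error $\eta$ (Theorem 2). The comparison is with all classifiers at the same radius, and the learned model is a stump ensemble, so it can be certified exactly by [1]. No smoothness is needed, although without an attacker no uniform rate exists even for $d=1$ [11, Ch. 7]. We then show that the optimality of stumps characterizes boxes (Theorem 3) and fails under arbitrarily weak dependence (Theorem 4).

## 2 Decision Stumps and the Adversarial Bayes Error

**Robust error** The label $y\in\{-1,1\}$ has probabilities $\pi_-,\pi_+$. The input $x\in[0,1]^d$ has distribution $P$ if $y=1$ and $Q$ if $y=-1$. We call the distribution *naive Bayes* if $P=\bigotimes_kP_k$ and $Q=\bigotimes_kQ_k$. The marginals are arbitrary.

A classifier is a Borel function $F:\mathbb R^d\to\mathbb R$, which predicts $1$ where $F>0$ and $-1$ elsewhere. A labeled point $(x,y)$ is *robust* if $F$ predicts $y$ at $x+\delta$ for all $\|\delta\|_\infty\le\epsilon$. The robust error $R(F)$ is the probability of a non-robust point (see [21] for measurability). The *adversarial Bayes error* is $R^*=\inf_FR(F)$. We assume $0<\epsilon<1/2$, since otherwise all balls contain the center of the cube. By $C$ we denote absolute constants that may change from line to line.

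**Stump ensembles** A stump has the form $w_l+w_r\mathbb 1_{x_k\ge b}$. Thus the stump ensembles are the functions $F(x)=\sum_kf_k(x_k)$, where each $f_k$ is a right-continuous step function with finitely many jumps. Let $\underline F(x)$ and $\overline F(x)$ be the minimum and maximum of $F$ over the $\epsilon$-ball around $x$. The certificate of [1] is the identity
$$\underline F(x)=\sum_k\underline{f_k}(x_k),\qquad \overline F(x)=\sum_k\overline{f_k}(x_k).\tag{1}$$

## 3 Exact Bayes Optimality of Robust Decision Stumps

In this section the distributions are known and finitely supported, and $\pi_\pm>0$. General distributions follow in Section 4.

### 3.1 The Optimal Attack on One Feature

Let one feature have positive atoms $a_i$ with masses $p_i$ and negative atoms $a'_j$ with masses $q_j$. We say that $i$ and $j$ *conflict* if $|a_i-a'_j|\le2\epsilon$, so that the attacker can move both to the same point. An atom without conflicts is *isolated*.

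**Lemma 1** *There are a set $E$ of conflicting pairs, positive numbers $p_e,q_e$ for $e\in E$, and real numbers $\alpha_i,\beta_j$ for the non-isolated atoms, such that:*

1. *$\sum_{j:(i,j)\in E}p_{(i,j)}=p_i$ and $\sum_{i:(i,j)\in E}q_{(i,j)}=q_j$ for all non-isolated atoms;*
2. *$\alpha_i=\beta_j=\log(p_e/q_e)$ for $e=(i,j)\in E$;*
3. *$\alpha_i\le\beta_j$ for every conflicting pair.*

*They can be computed in linear time once the atoms are sorted.*

Such a decomposition exists for any bipartite conflict graph [4]. Appendix A proves the lemma directly, by showing that on the line the decomposition is given by a taut string.

### 3.2 The Optimal Ensemble

Apply Lemma 1 to every feature. A tuple $e=(e_1,\dots,e_d)\in E_1\times\dots\times E_d$ specifies a positive input $x(e)$ and a negative input $x'(e)$ whose balls intersect. Define
$$A_e=\pi_+\prod_kp_{e_k},\qquad B_e=\pi_-\prod_kq_{e_k}.$$

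**Theorem 1** *For a naive Bayes distribution with at most $n$ atoms per marginal, and any numbers with the three properties of Lemma 1,*
$$R^*=\sum_e\min(A_e,B_e).\tag{2}$$
*This value is attained by an ensemble of at most $2nd$ stumps, which can be computed in $O(dn\log n)$ time.*

*Proof.* By property 1, the numbers $A_e$ and $B_e$ split the masses of all inputs that have no isolated coordinate. Hence every classifier satisfies
$$R(F)\ge\sum_e\big(A_e\mathbb 1_{x(e)\text{ not robust}}+B_e\mathbb 1_{x'(e)\text{ not robust}}\big)\ge\sum_e\min(A_e,B_e).\tag{3}$$
The second inequality holds because $x(e)$ and $x'(e)$ cannot both be robust.

Let $w_0=\log(\pi_+/\pi_-)$ and take $W>|w_0|+\sum_k\max_{e\in E_k}|\log(p_e/q_e)|$, where an empty maximum is zero. For each feature, set $\alpha_i=W$ and $\beta_j=-W$ on the isolated atoms. Choose $\nu>0$ such that non-conflicting pairs are more than $2\epsilon+\nu$ apart, and put
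$$f(z)=\max\big(\{-W\}\cup\{\alpha_i:\ a_i-\epsilon\le z<a_i+\epsilon+\nu\}\big).$$
This step function has at most $2n$ jumps and is found by a sliding maximum. Clearly $\underline f(a_i)\ge\alpha_i$, and property 3 gives $\overline f(a'_j)\le\beta_j$.

Let $F^*(x)=w_0+\sum_kf_k(x_k)$. By (1) and the choice of $W$, every input with an isolated coordinate is robust. For the other inputs, property 2 gives
$$\underline{F^*}(x(e))\ge\log(A_e/B_e)\ge\overline{F^*}(x'(e)).$$
So $x(e)$ is robust if $A_e>B_e$, and $x'(e)$ is robust otherwise. Both inequalities in (3) are therefore equalities for $F^*$. $\square$

### 3.3 Relation to Robust Boosting

The population version of the training objective of [1] is
$$\mathcal L(F)=\pi_+\mathbb E_Pe^{-\underline F}+\pi_-\mathbb E_Qe^{\overline F}.$$
Minimizing it over stump ensembles leads to the same optimum, provided that the intercept is refitted.

**Proposition 1** *In the setting of Theorem 1, let $F$ be a stump ensemble whose loss $\mathcal L(F)$ is within $\eta\in(0,1]$ of the infimum over stump ensembles. Then $R(F-t)\le R^*+6\sqrt\eta$ for some $t\in[0,\sqrt\eta]$.*

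*Proof.* Taking $F^*/2$ with $W\to\infty$ shows that the infimum is at most $2\sum_e\sqrt{A_eB_e}$. As in (3),
$$R_t:=e^{-t}\pi_+P(\underline F\le t)+e^t\pi_-Q(\overline F>t)\ \ge\ r_t:=\sum_e\min(e^{-t}A_e,e^tB_e).$$
Over $t\in\mathbb R$, the two sides integrate to $\mathcal L(F)$ and $2\sum_e\sqrt{A_eB_e}$. Hence $R_t\le r_t+\sqrt\eta$ for some $t\in[0,\sqrt\eta]$. For this $t$ we get $R(F-t)\le e^tR_t\le e^{2t}R^*+e^t\sqrt\eta$. The claim follows from $R^*\le1/2$ and $t\le\sqrt\eta\le1$. $\square$

## 4 Minimax Optimal Learning of Robust Decision Stumps

Given $n$ independent examples, we compute the label frequencies $\hat\pi_\pm$ and the empirical marginals $\hat P_k,\hat Q_k$ of the two classes. Let $\hat F$ be the ensemble of Theorem 1 for $\hat P=\bigotimes_k\hat P_k$ and $\hat Q=\bigotimes_k\hat Q_k$. If only one label occurs, $\hat F$ predicts it everywhere. The method has no tuning parameters.

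**Theorem 2** *There are absolute constants $c,C>0$ such that for all $n,d\ge1$ and $0<\epsilon<1/2$,*
$$c\min\Big\{1,\sqrt{\tfrac{d\log(2d)}{\epsilon n}}\Big\}\ \le\ \inf_{F_n}\ \sup\ \big(\mathbb E R(F_n)-R^*\big)\ \le\ C\min\Big\{1,\sqrt{\tfrac{d\log(2d)}{\epsilon n}}\Big\}.$$
*The infimum is over all learning algorithms, with arbitrary classifiers as outputs. The supremum is over all naive Bayes distributions on $[0,1]^d$. The ensemble $\hat F$ achieves the upper bound.*

Letting $n\to\infty$ removes the assumption of finite support.

**Corollary 1** *For every naive Bayes distribution on $[0,1]^d$, the infimum of $R(F)$ over stump ensembles equals $R^*$.*

### 4.1 Upper Bound on the Excess Robust Error

We do not limit the number of stumps in advance. Instead, the attacker limits how much the certificate can oscillate. Partition $[0,1]$ into $m=\lceil1/(2\epsilon)\rceil\le1/\epsilon$ intervals of length at most $2\epsilon$, called *cells*. If $x$ lies in a cell with midpoint $z$, then
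$$\underline f(x)=\min\Big(\min_{[x-\epsilon,z]}f,\ \min_{[z,x+\epsilon]}f\Big).$$
The first term is nondecreasing in $x$ and the second is nonincreasing. Thus $\underline f$ belongs to the class $\mathcal U$ of finitely valued functions $u$ for which every set $\{u>t\}$ meets every cell in an interval. The same holds for $-\overline f$.

**Lemma 2** *Let $P$ be a product distribution on $[0,1]^d$, and let $\hat P$ be the product of the empirical marginals of $n$ samples. Then*
$$\mathbb E\sup_{u_1,\dots,u_d\in\mathcal U,\ t\in\mathbb R}(\hat P-P)\Big(\sum_ku_k(x_k)>t\Big)\le C\sqrt{\frac{md\log(2d)}n}.$$

The proof is in Appendix B. Let $\hat R$ be the robust error under $(\hat\pi_\pm,\hat P,\hat Q)$. For every stump ensemble,
$$R(F)-\hat R(F)\le|\pi_+-\hat\pi_+|+\hat\pi_+(\hat P-P)(\underline F>0)+\hat\pi_-(\hat Q-Q)(-\overline F\ge0).$$
By (1), both events have the form in Lemma 2. The non-strict inequality makes no difference, since the functions are finitely valued. We condition on the labels and apply the lemma to each class that occurs. As $\hat\pi_\pm/\sqrt{n\hat\pi_\pm}\le1/\sqrt n$, we obtain
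$$\mathbb E\big[R(\hat F)-\hat R(\hat F)\big]\le C\sqrt{d\log(2d)/(\epsilon n)}.$$

Now let $H$ be any classifier. Theorem 1 gives $\hat R(\hat F)\le\hat R(H)$. Given the labels, the empirical marginals are independent and unbiased, so $\mathbb E\hat R(H)=R(H)$. Taking the infimum over $H$ proves the upper bound.

### 4.2 Lower Bound on the Excess Robust Error

For features with only $1/\epsilon$ possible values the rate has no logarithm [15], so one might expect the factor $\log(2d)$ to be an artifact. It is needed because a positive point at $z+2\epsilon$ conflicts with a negative point at $z'\approx z$ only if $z\le z'$. Any increasing likelihood ratio in $z$ therefore survives the attack, however short the interval on which it varies. There is room for about $1/\epsilon$ such intervals per feature, and each can hold about $\log d$ unknown parameters that matter equally. Appendix C gives the construction and the proof.

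## 5 Other Attack Models and Dependent Features

### 5.1 Stumps Are Optimal Only for Boxes

We now replace the $l_\infty$-ball by a compact convex set $\Delta=-\Delta$ with nonempty interior, and allow inputs in $\mathbb R^d$.

**Theorem 3** *The infimum of the robust error over stump ensembles equals $R^*$ for every finitely supported naive Bayes distribution if and only if $\Delta$ is an axis-parallel box.*

*Proof.* For a box, rescale the coordinates and apply Theorem 1, whose proof does not use the domain $[0,1]^d$.

Suppose $\Delta$ is not a box. Let $r_k=\max\{r:r\mathbf e_k\in\Delta\}$ and $S=\prod_k[-r_k,r_k]$. If $S\subseteq\Delta$, a supporting hyperplane of $\Delta$ at $r_k\mathbf e_k$ supports $S$ at the center of a facet. It must then be $\{x_k=r_k\}$, which forces $\Delta=S$. Hence $S\not\subseteq\Delta$, and some boundary point $u$ of $\Delta$ lies in the interior of $S$. Choose $\nu>0$ with $u'=(1+\nu)u\in S$, and put $a=u+u'$. Note that $a\notin2\Delta$.

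Let $\pi_\pm=1/2$ and let $\Lambda$ be large. Under $P$, feature $k$ takes the values $\Lambda+a_k,\ 0,\ -\Lambda+a_k$ with probabilities $\frac12,\frac13,\frac16$. Under $Q$ it takes the values $\Lambda,\ 0,\ -\Lambda$ with probabilities $\frac16,\frac13,\frac12$. The inputs form distant clusters indexed by $\{+,0,-\}^d$, each with one atom of each class, and $R^*$ is the sum of the optimal errors of the clusters.

In the clusters $(+,\dots,+)$ and $(-,\dots,-)$ the two perturbation sets are disjoint. In a cluster with exactly one nonzero entry they intersect, because $|a_k|\le2r_k$. A classifier with error close enough to $R^*$ must therefore be robust at both atoms in the first case and at the heavier atom in the second. For $x=\Lambda\mathbf 1+u$ and $x'=-\Lambda\mathbf 1+u'$ this gives
$$F(x)\le0,\quad F(x_k\mathbf e_k)>0,\qquad F(x')>0,\quad F(x'_k\mathbf e_k)\le0\qquad\text{for all }k,$$
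where we used $\pm u\in\Delta$ and $\pm u'_k\mathbf e_k\in\Delta$. Every additive function satisfies $(d-1)F(0)=\sum_kF(z_k\mathbf e_k)-F(z)$ for all $z$. The right side is positive at $z=x$ and negative at $z=x'$, a contradiction. $\square$

### 5.2 Weak Dependence Requires Unbounded Depth

One may hope that slightly dependent features only call for slightly deeper trees. The next result rules this out. As in [6, 20], we place the easy information in digits that the attacker can erase.

**Theorem 4** *Fix $\gamma\in(0,1)$. For all large $d$ there is a distribution with $\pi_\pm=1/2$ in which, given the label, the features form a time-inhomogeneous four-state Markov chain with all transition probabilities in $[\frac{1-\gamma}4,\frac{1+\gamma}4]$, and:*

1. *without an attacker, a stump ensemble is Bayes optimal;*
2. *$R^*\to0$ as $d\to\infty$;*
3. *every ensemble of trees of depth $k\ge1$, of any size, has robust error at least $\frac12-k/\sqrt L$, where $L=\big\lfloor\frac{\log d}{4\log(1/\gamma)}\big\rfloor$.*

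*Proof.* A state is a pair $(b,s)\in\{-1,1\}^2$. Fix $0<\nu<\min(\epsilon,\frac12-\epsilon)$. We encode the two states with $b=-1$ as $0,\nu$ and those with $b=1$ as $1-\nu,1$. Split the features into $N=\lfloor d/L\rfloor$ blocks of length $L$, independent given $y$, and let the remaining features be independent and uniform. Within a block set $s_0=y$. Draw $(b_j,s_j)$ with probability $(1+\gamma s_{j-1}b_js_j)/4$ for $j<L$, and $(1+\gamma s_{L-1}b_L)/4$ for $j=L$. Only the first step of each block involves $y$, so the log-odds are additive. This proves part 1.

Summing over $s_1,\dots,s_L$ shows that the bits of a block have distribution $2^{-L}(1+\gamma^Ly\prod_jb_j)$. The threshold $1/2$ recovers these bits under any attack. By Hoeffding's inequality, the majority of the block parities has robust error at most $\exp(-N\gamma^{2L}/2)$. This tends to zero because $\gamma^{2L}\ge d^{-1/2}$.

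For part 3, the attacker moves each feature to $(1+b)/2$. The ensemble then becomes a polynomial $G(b)$ of degree at most $k$. Draw $b$ from the positive class, draw $z\in\{-1,1\}^L$ uniformly, and multiply the $j$-th bit of every block by $z_j$. The result $b\circ z$, with label $\prod_jz_j$, has the distribution of the attacked data. For fixed $b$, the polynomial $G(b\circ z)$ has degree at most $k$ in $z$. By Aspnes et al. [2], the sign of such a polynomial differs from the parity of $z$ on at least $\sum_{i\le(L-k-1)/2}\binom Li$ inputs. Since $\binom Li\le2^L/\sqrt L$, this is at least a fraction $\frac12-k/\sqrt L$. $\square$

Dependence can also prevent learning when stumps *are* optimal, by a shattering argument as in [19].

**Proposition 2** *Let $d=2$. For every learning algorithm and every $n$, there is a distribution on which some stump ensemble has robust error zero, while the algorithm has expected robust error at least $1/4$.*

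*Proof.* Let $\nu=1-2\epsilon$ and $z_i=(\epsilon,\epsilon)+\nu(\frac i{2n},1-\frac i{2n})$ for $i=1,\dots,2n$. Draw independent uniform labels $y_i$, and take the uniform distribution on the examples $(z_i+y_i(\epsilon,\epsilon),y_i)$. There are nondecreasing step functions with $f_1(z_{i1})=3i+y_i$ and $f_2(z_{i2})=-3i$. For their sum, the worst point of the $i$-th ball is the corner $z_i$, where the sum equals $y_i$. So its robust error is zero. The algorithm misses at least half of the indices $i$, and for each of them it errs at $z_i$ with probability $1/2$. Some choice of labels thus gives expected error at least $1/4$. $\square$

## 6 Conclusions and Outlook

For conditionally independent features, the separability that makes stumps easy to certify also makes them optimal against $l_\infty$-attacks. The optimum can be learned in nearly linear time at the minimax rate, and the attack radius plays the role that smoothness usually plays. Our results are theoretical and concern two classes. They do not by themselves explain the performance of stumps on images, whose pixels are strongly dependent. It remains open what depth suffices for weakly dependent Markov chains, for which Theorem 4 shows that order $\sqrt{\log d}$ can be necessary.

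## A Proof of Lemma 1

Delete the isolated atoms. If any atoms remain, number them increasingly as $i=1,\dots,r$ and $j=1,\dots,s$, and put $t_j=q_1+\dots+q_j$ with $t_0=0$. The atoms in conflict with $i$ form an interval $\{l_i,\dots,u_i\}$ whose ends are nondecreasing in $i$. Since no atom is isolated, $l_1=1$, $u_r=s$ and $l_{i+1}\le u_i+1$. Let $\tau$ solve
$$\min\sum_{i=1}^r\frac{(\tau_i-\tau_{i-1})^2}{p_i}\quad\text{subject to}\quad\tau_0=0,\quad\tau_r=t_s,\quad t_{l_{i+1}-1}\le\tau_i\le t_{u_i}\ \ (0<i<r).$$
For the slopes $\sigma_i=(\tau_i-\tau_{i-1})/p_i$, the optimality conditions are
$$\tau_i<t_{u_i}\ \Rightarrow\ \sigma_{i+1}\le\sigma_i,\qquad\tau_i>t_{l_{i+1}-1}\ \Rightarrow\ \sigma_{i+1}\ge\sigma_i.\tag{4}$$
They characterize the taut string through the given vertical intervals at the abscissae $p_1+\dots+p_i$. It can be computed in linear time [10].

All slopes are positive. Indeed, let $i,\dots,i'$ be a maximal run of indices with the smallest slope. By (4) and the boundary conditions, $\tau_{i-1}=t_{l_i-1}<t_{u_{i'}}=\tau_{i'}$.

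Let $E$ consist of the pairs $e=(i,j)$ for which $(\tau_{i-1},\tau_i)$ and $(t_{j-1},t_j)$ intersect. These pairs conflict, since $t_{l_i-1}\le\tau_{i-1}<\tau_i\le t_{u_i}$. Let $q_e$ be the length of the intersection and $p_e=q_e/\sigma_i$. Then property 1 holds.

We claim that $\sigma_i\ge\sigma_{i'}$ whenever $i$ conflicts with $j$ and $(i',j)\in E$.

- If $i\le h<i'$, then $\tau_h\le\tau_{i'-1}<t_j\le t_{u_h}$, so $\sigma_{h+1}\le\sigma_h$ by (4).
- If $i'\le h<i$, then $\tau_h\ge\tau_{i'}>t_{j-1}\ge t_{l_{h+1}-1}$, so $\sigma_{h+1}\ge\sigma_h$ by (4).

This proves the claim. In particular, $\sigma_{i'}$ is the same for all $i'$ with $(i',j)\in E$. Setting $\alpha_i=-\log\sigma_i$ and $\beta_j=-\log\sigma_{i'}$ gives properties 2 and 3. $\square$

## B Proof of Lemma 2

We use two inequalities for the empirical measure $\hat\mu$ of $n$ samples from $\mu$.

- **Massart [18].** The variable $K=\sqrt n\sup_z|(\hat\mu-\mu)(-\infty,z]|$ satisfies $\Pr(K^2>s)\le2e^{-2s}$. Hence $\mathbb EK^2\le1$ and $\mathbb Ee^{K^2}\le3$.
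- **Bousquet [5].** Let $Z=\sup_\psi\int\psi\,d(\hat\mu-\mu)$ over a separable class with $\int\psi^2d\mu\le1$ and $|\psi|\le b$. Then $\Pr\big(Z>2\mathbb EZ+\sqrt{2s/n}+3bs/n\big)\le e^{-s}$.

After composing with the quantile functions, we may assume that every marginal is the uniform distribution $\mu$ on $[0,1]$. Each coordinate still has $m$ cells, which are now arbitrary, possibly empty, intervals. Put $M=md$ and $\lambda=\log(e(d+1))$. We may assume $n\ge M\lambda$, since otherwise the claim is trivial.

Divide $[0,1]$ into $M$ equal *bins*. In a given coordinate, let $B_c$ be the number of bins that meet cell $c$, with $B_c=1$ for an empty cell. Let $\lambda_c=\log(eB_c)$. We have $\sum_cB_c\le M+m$. Both $\log(ex)$ and its square are increasing and concave for $x\ge1$, so
$$\sum_c\lambda_c\le m\lambda,\qquad\sum_c\lambda_c^2\le m\lambda^2.\tag{5}$$
Let $\tilde\mu$ be obtained by spreading the mass of $\hat\mu$ uniformly within each bin. Let $\tilde P$ be the product of these histograms over the coordinates. Write $A=\{\sum_ku_k(x_k)>t\}$.

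**Step 1: from the sample to the histogram.** Let $N_b$ be the number of points in bin $b$, and let $W_b$ be the supremum of $|(\hat\mu-\tilde\mu)[0,z]|$ over $z$ in that bin. Given the counts, $W_b=\sqrt{N_b}K_b/n$, where $K_b$ obeys Massart's bound. Also $\mathbb Ee^{N_b}\le e^{2n/M}$. For the maxima over the bins that meet $c$, Jensen's inequality gives
$$\mathbb E\max K_b^2\le\log(3B_c)\le2\lambda_c,\qquad\mathbb E\max N_b\le\lambda_c+2n/M.$$
A set $\{u>s\}$ with $u\in\mathcal U$ consists of one interval per cell. By Cauchy–Schwarz and (5),
$$\mathbb E\sup_{u,s}|(\hat\mu-\tilde\mu)(u>s)|\le\frac2n\sum_c\sqrt{2\lambda_c(\lambda_c+2n/M)}\le2m\sqrt{\frac{6\lambda}{Mn}}.$$
Every section of $A$ along a coordinate is such a set. Replacing the $d$ factors one at a time, we get
$$\mathbb E\sup_A|\hat P(A)-\tilde P(A)|\le2\sqrt{6M\lambda/n}.\tag{6}$$

**Step 2: stochastic domination.** Let $1+g$ be the density of $\tilde\mu$, and define
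$$V=\sup_{h\in\mathcal U}\int(2gh-h^2)\,d\mu.$$
Fix $u\in\mathcal U$. The nondecreasing functions of $u$ form a closed convex cone in $L^2(\mu)$, which is contained in $\mathcal U$. The projection $h$ of $g$ onto this cone satisfies $\int(g-h)h\,d\mu=0$, and $\int(g-h)\psi\,d\mu\le0$ for every $\psi$ in the cone.

Taking $\psi=\pm1$ gives $\int h\,d\mu=0$. Moreover $h\ge-1$ almost everywhere, since $\max(h,-1)$ lies in the cone and is at least as close to $g$. Thus $1+h$ is the density of a distribution $\mu'$. Taking $\psi=\mathbb 1_{u>s}$ shows that $u$ is stochastically larger under $\mu'$ than under $\tilde\mu$. Finally,
$$\mathrm{KL}(\mu'\|\mu)\le\int h^2d\mu=\int(2gh-h^2)\,d\mu\le V.$$
We apply this to each $u_k$. Stochastic order is preserved by independent sums, so Pinsker's inequality yields, simultaneously for all $A$,
$$\tilde P(A)\le\Big(\bigotimes_k\mu'_k\Big)(A)\le P(A)+\sqrt{\tfrac12\textstyle\sum_kV_k}.\tag{7}$$

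**Step 3: the expectation of $V$.** For a run $I$ of consecutive bins, let $Z_I$ be the supremum of $\int\psi\,d(\hat\mu-\mu)$ over all $\psi$ that vanish outside $I$, are constant on bins, are monotone on $I$, and have $\int\psi^2d\mu\le1$. Such functions satisfy $|\psi|\le\sqrt M$. We first show the standard estimate
$$\mathbb EZ_I\le C\sqrt{\log(e|I|)/n}.\tag{8}$$
By taking positive and negative parts and reflecting, it suffices to bound $|\int\psi\,d(\hat\mu-\mu)|$ for bin values $\psi_1\ge\psi_2\ge\dots\ge0$. Group the bins of $I$ with indices in $[2^j,2^{j+1})$. Let $S_j$ be the largest value of $|\hat\mu(I')-\mu(I')|$ over initial segments $I'$ of group $j$. If this group has length $\ell\le2^j/M$ and contains $N$ points, then $S_j\le|N/n-\ell|+\sqrt NK/n$, where $K$ obeys Massart's bound given $N$. Thus $\mathbb ES_j^2\le4\ell/n$. Summation by parts and Cauchy–Schwarz give
$$\Big|\int\psi\,d(\hat\mu-\mu)\Big|^2\le\Big(\sum_j\psi_{2^j}S_j\Big)^2\le2M\sum_j2^{-j}S_j^2,$$
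because $\sum_j2^j\psi_{2^j}^2\le2\sum_b\psi_b^2\le2M$. Taking expectations proves (8).

At most $B_c^2$ runs consist of bins that meet cell $c$. Bousquet's inequality, (8) and a union bound over these runs give
$$\mathbb E\max_IZ_I^2\le C\big(\lambda_c/n+M\lambda_c^2/n^2\big).$$

Now take $h\in\mathcal U$ and let $\bar h$ be its bin-wise average. Replacing $h$ by $\bar h$ preserves $\int gh\,d\mu$ and does not increase $\int h^2d\mu$. Each cell splits, at a maximizer of $h$, into two pieces on which $h$ is monotone. The bins contained in one piece form a run on which $\bar h$ is monotone. Every other bin is a run by itself, which we assign to the first piece it meets. Each piece receives at most one such bin, so we have at most four runs per cell. On each run,
$$\int_I(2g\bar h-\bar h^2)\,d\mu\le2Z_I\|\bar h\mathbb 1_I\|_2-\|\bar h\mathbb 1_I\|_2^2\le Z_I^2.$$
By (5) and $n\ge M\lambda$, it follows that $\mathbb EV\le Cm\lambda/n$. Inserting this into (7) and adding (6) proves the lemma. $\square$

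## C Proof of the lower bound in Theorem 2

Let $d_0$ be a sufficiently large absolute constant.

**Small dimension.** For $d<d_0$, let the first feature take $m=\lceil1/(2\epsilon)\rceil\ge2$ equally spaced values from $0$ to $1$, and let the other features be constant. The spacing exceeds $2\epsilon$, so $R^*$ is the ordinary Bayes error. The minimax excess error of classification on $m\ge2$ points is at least a constant times $\min(1,\sqrt{m/n})$ [11, Ch. 14]. The robust error is at least the ordinary error, so the claim follows.

**Construction.** For $d\ge d_0$, put
$$m=\max\big(1,\lfloor\tfrac1{5\epsilon}\rfloor\big),\quad J=\lfloor\log_4d\rfloor,\quad N=dmJ,\quad\kappa=\frac1{200\sqrt{\max(n,N)}},\quad\rho=\kappa\sqrt N.$$
Since $m\ge1/(10\epsilon)$, it suffices to prove a lower bound of order $\rho$.

A *site* is a pair $s=(c,j)$ with $0\le c<m$ and $j\in\{\pm1,\dots,\pm J\}$. Its position is $z_s=5\epsilon c+\nu\frac{J+j}{2J}$, where $\nu=\min(\epsilon/2,1-2\epsilon)$. For $1\le j\le J$ let $w_j=4^{-j}/(m\sum_{i=1}^J4^{-i})$, and let $\mu$ be the distribution on sites with $\mu(c,\pm j)=w_j/2$. For $\omega\in\{1,2\}^N$ define
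$$\theta_k(c,\pm j)=\pm\kappa\,\omega_{k,c,j}/\sqrt{w_j}.$$
Then $\mathbb E_\mu\theta_k=0$ and $|\theta_k|\le2\kappa\sqrt{md}=2\rho/\sqrt J\le1/2$. Since $1/\sqrt{w_j}$ doubles from one $j$ to the next, $\theta_k(c,\cdot)$ is nondecreasing for every $\omega$.

Draw $y$ uniformly. Independently for each feature $k$, draw a site $s_k$ from $(1+y\theta_k)\mu$, and set $x_k=z_{s_k}+\epsilon+y\epsilon$. This is a naive Bayes distribution on $[0,1]^d$.

**Reduction to the sites.** The positive atom of $(c,j)$ conflicts with the negative atom of $(c',j')$ exactly if $c=c'$ and $j\le j'$. By the monotonicity of $\theta_k$, pairing the two atoms of each site has the three properties of Lemma 1. Hence, by (2), $R^*$ is the ordinary Bayes error of predicting $y$ from $s=(s_1,\dots,s_d)$.

Given a classifier $F$, let $h(s)\in\{-1,1\}$ be its prediction at $(z_{s_k}+\epsilon)_k$. The attacker can reach this point for either label. Therefore
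$$\mathcal E_\omega(F):=R(F)-R^*\ge\tfrac12\mathbb E\big(|D_\omega|-hD_\omega\big),\qquad D_\omega=\tfrac12\Big(\prod_k(1+\theta_k)-\prod_k(1-\theta_k)\Big),$$
where $\theta_k=\theta_k(s_k)$ and the expectation is under $\mu^{\otimes d}$. Adding two such bounds gives
$$\mathcal E_\omega(F)+\mathcal E_{\omega'}(F)\ge\tfrac12\mathbb E\big(|D_\omega|+|D_{\omega'}|-|D_\omega+D_{\omega'}|\big).\tag{9}$$

**Separation.** The sum $L_\omega=\sum_k\theta_k$ is linear in $\omega$ and has variance $v=\kappa^2\|\omega\|_2^2\le4\rho^2$. The products of distinct $\theta_k$ are orthogonal, so $\mathbb E(D_\omega-L_\omega)^2\le\sinh v-v\le v^3/5$. Thus $\mathbb E|D_\omega-L_\omega|\le4\rho^3$.

By the $L^1$ Berry–Esseen theorem [8, Ch. 3], a sum of independent centered variables bounded by $b$ is within Wasserstein distance $Cb$ of the centered normal distribution with the same variance. So for $\xi\in\{\omega,\omega',\omega+\omega'\}$,
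$$\big|\mathbb E|L_\xi|-a\kappa\|\xi\|_2\big|\le C\rho/\sqrt J,$$
where $a>0.79$ is the mean absolute value of a standard normal variable.

The Varshamov–Gilbert bound [22] provides at least $2^{N/8}$ vectors in $\{1,2\}^N$ with pairwise Hamming distance at least $N/8$. Their norms take at most $N+1$ values. For large $d_0$, a subset $\Omega$ of at least $2^{N/16}$ of them thus has a common norm $r\le2\sqrt N$. For distinct $\omega,\omega'\in\Omega$,
$$2r-\|\omega+\omega'\|_2=\frac{\|\omega-\omega'\|_2^2}{2r+\|\omega+\omega'\|_2}\ge\frac{\sqrt N}{64}.$$
Inserting these estimates into (9) and using $\rho\le1/200$, we obtain for large $d_0$
$$\mathcal E_\omega(F)+\mathcal E_{\omega'}(F)\ge\frac12\Big(\frac{a\rho}{64}-\frac{C\rho}{\sqrt J}-16\rho^3\Big)\ge\frac\rho{200}.$$
Hence a classifier has excess error below $\rho/400$ for at most one $\omega\in\Omega$.

**Testing.** Bounding each feature's Kullback–Leibler divergence by its $\chi^2$-divergence, the laws of $n$ examples under $\omega$ and $\omega'$ have divergence at most
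$$2n\sum_k\mathbb E_\mu(\theta_k-\theta'_k)^2\le2n\kappa^2N\le N/20000.$$
By Fano's inequality [22], every estimator of a uniformly drawn $\omega\in\Omega$ errs with probability at least $1-(N/20000+\log2)/\log|\Omega|\ge1/2$. A learner with excess error below $\rho/400$ identifies $\omega$. So for every learner, some $\omega\in\Omega$ gives expected excess robust error at least $\rho/800$. $\square$
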